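# A Short Proof of the 2/3-MMS Guarantee Under Submodular Leveled Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible goods to agents whose valuations are submodular and *leveled*, meaning that a set with more goods is always worth more. Christodoulou and Christoforidis proved that every such instance has an allocation giving each agent at least $2/3$ of her maximin share (MMS). Their proof uses a different argument for each of three ranges of the number of goods. We give a short, self-contained proof for all numbers of agents and goods. It rests on one inequality and one round of picking, after which at most two agents redivide their goods. The resulting allocation is also envy-free up to any good (EFX). When the number of goods is not exactly twice the number of agents, the redivision can be omitted, and both guarantees are obtained by a truthful mechanism for this class of valuations.

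## 1 Introduction

The *maximin share* of Budish (2011) is a standard benchmark for dividing $m$ indivisible goods among $n$ agents. It is the largest value that an agent can secure by splitting the goods into $n$ bundles and receiving the worst one. Even with additive valuations, it may be impossible to give every agent her share (Kurokawa et al., 2018). One therefore asks which fraction of it can be guaranteed.

This note concerns *leveled* valuations, under which an agent compares bundles first by size and only then by content. The main theorem of Christodoulou and Christoforidis (2024) states that $2/3$-MMS allocations exist when the valuations are both submodular and leveled. They also observe, by adapting an example of Kulkarni et al. (2023), that the factor is optimal for two agents. Our purpose is to simplify the existence proof.

### 1.1 Our Contributions

**(Approximate) MMS.** In Section 3 we reprove the theorem in full, using only the definitions. The original proof has three parts, each with its own auxiliary statement and allocation procedure:

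- For $m<2n$, agents pick items in sequence.
- For $2n\le m<3n$, one agent's partition is offered to the others. The rejected pairs are then rearranged cyclically, with a separate inspection when four items remain.
- For $m\ge 3n$, a second inequality allows the agents to choose greedily from one agent's partition.

We replace the three auxiliary statements by one. Let $k=\lfloor m/n\rfloor$. *An item that belongs to a size-$k$ bundle of an agent's MMS partition lies in at most one set of size $k$ worth less than $2/3$ of her share.* Consequently, letting the agents pick in turn satisfies everyone, except possibly the last agent when $n$ divides $m$. In that event the last two agents have at least six ways to split their goods evenly, and each of them objects to at most two.

**EFX and truthfulness.** Section 4 records two by-products for submodular leveled valuations. The allocation we construct is EFX. Moreover, if $m\neq 2n$, the picking stage alone is truthful, EFX and $2/3$-MMS. The proof of the main theorem does not depend on that section.

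### 1.2 Related Work

**MMS.** For monotone submodular valuations that need not be leveled, Ghodsi et al. (2022) proved a guarantee of $1/3$, which Ben Uziahu and Feige (2023) raised to $10/27$. In that larger class, no factor above $2/3$ is possible for any $n\ge2$ (Christodoulou et al., 2025).

**EFX.** The notion is due to Caragiannis et al. (2019). Submodularity alone does not ensure that EFX allocations exist (Akrami et al., 2026; Mackenzie and Suzuki, 2026). Feige and Fine (2026) combine weaker envy guarantees with a constant fraction of the MMS for submodular agents.

**Leveled Preferences.** Our picking stage is a serial dictatorship with quotas (Pápai, 2000). It coincides with Algorithm 1 of Christodoulou and Christoforidis (2024), who use it for EFX and for truthful MMS approximations under additive and subadditive leveled valuations. For $k=1$, our argument specializes to their Proposition 3.1. Obtaining the factor $2/3$ from three values that add up to twice the share is also their idea. Their Claims 1 and 2 apply it to two *disjoint* bundles.

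Afshinmehr et al. (2024) show that the same picking rule is $\frac{k}{k+1}$-MMS for additive leveled valuations. When $n$ divides $m$, they delete an item from the MMS bundle containing it and bound the value of the remainder by its size. That step also occurs in an early version of the paper of Christodoulou and Christoforidis, which they quote. What we add is the combination of these two ideas for *overlapping* bundles, together with the count that settles the last two agents.

## 2 Model and Preliminaries

**Model.** There are agents $1,\dots,n$ and a set $M$ of $m$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An *allocation* is a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty bundles, where agent $i$ receives $A_i$. A *$k$-set* is a set of exactly $k$ goods.

**Definition 1** (Classes of valuations). A valuation $v$ is *leveled* if $|S|>|T|$ implies $v(S)>v(T)$. It is *submodular* if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq M$.

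In particular, leveled valuations are monotone.

**Definition 2** (Maximin share). The *maximin share* of agent $i$ is
$$\mu_i=\max_{(B_1,\dots,B_n)}\ \min_{j}\ v_i(B_j),$$
where the maximum is over all partitions of $M$ into $n$ bundles. A partition attaining it is an *MMS partition* of $i$. An allocation is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for every $i$.

**Definition 3** (EFX). An allocation is *EFX* if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all agents $i,j$ and all $g\in A_j$.

**Mechanisms.** A mechanism maps reported valuations to an allocation. It is *truthful* if no agent can get a bundle of higher true value by changing her own report away from the truth.

## 3 Maximin Share (MMS)

**Theorem 1** (Christodoulou and Christoforidis, 2024). *If all valuations are submodular and leveled, then a $2/3$-MMS allocation exists.*

*Proof.* If $n=1$, the agent takes everything. If $m<n$, all shares are zero. So let $n\ge 2$ and write $m=kn+r$ with $k\ge1$ and $0\le r<n$. We say that agent $i$ *rejects* a set $S$ if $v_i(S)<\frac23\mu_i$, and that she *accepts* it otherwise.

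Fix an MMS partition for each agent $i$. None of its bundles has fewer than $k$ items, since such a bundle would be worth less than every bundle of a partition into sets of sizes $k$ and $k+1$. Hence at least $n-r\ge 1$ of its bundles have exactly $k$ items. We call the items in these bundles the *anchors* of $i$, so she has at least $k(n-r)$ anchors. These bundles are worth at least $\mu_i$ and $v_i$ is leveled, so
$$v_i(X)>\mu_i\qquad\text{whenever } |X|>k. \tag{1}$$

**Claim 1.** *Each anchor of agent $i$ lies in at most one $k$-set that she rejects.*

*Proof of the claim.* Let $S\ne T$ be $k$-sets containing the anchor $a$, and let $B$ be the bundle of her MMS partition that contains $a$. Then
$$
\begin{aligned}
v_i(S)+v_i(T)+v_i(B\setminus\{a\})
&\ge v_i(S\cup T)+v_i(\{a\})+v_i(B\setminus\{a\})\\
&\ge v_i(S\cup T)+v_i(B)\;>\;2\mu_i .
\end{aligned}
$$
The first step uses submodularity and $a\in S\cap T$, the second uses submodularity, and the third uses (1) and $v_i(B)\ge\mu_i$. Since $B\setminus\{a\}$ has only $k-1$ items, its value is the smallest of the three terms on the left. So $S$ or $T$ is worth more than $\frac23\mu_i$. $\square$

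Now let the agents pick in the order $1,\dots,n$. Each of the first $n-r$ agents takes a most valuable available $k$-set. Each of the other $r$ agents takes a most valuable available $(k+1)$-set, which she accepts by (1).

When an agent $i\le n-r$ picks, only $k(i-1)<k(n-r)$ items are gone, so one of her anchors $a$ is available. If $k=1$, then $\{a\}$ is a bundle of her MMS partition, so she accepts her pick. If $k\ge2$ and more than $k$ items are available, then $a$ lies in two available $k$-sets, so she accepts her pick by Claim 1.

This covers every agent except agent $n$ when $r=0$ and $k\ge2$. In that situation every item is an anchor of every agent. By Claim 1, the $k$-sets rejected by any one agent are pairwise disjoint. Each agent therefore rejects at most two $k$-subsets of the $2k$ items held by agents $n-1$ and $n$. There are $\binom{2k}{k}\ge6$ ways to give $k$ of these items to agent $n-1$ and the rest to agent $n$, and the two agents together rule out at most four. Any remaining choice completes a $2/3$-MMS allocation. $\blacksquare$

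## 4 Envy-freeness up to Any Good and Truthfulness

In this section we note two further properties of the construction. By the *picking rule* we mean the picking stage above, with ties broken in a fixed order and without the final redivision. It is defined for all $m$ and $n$, with $k=\lfloor m/n\rfloor$ and $r=m-kn$.

**Corollary 1.** *If all valuations are submodular and leveled, then some allocation is both EFX and $2/3$-MMS.*

*Proof.* Take the allocation built in Theorem 1, using the picking rule in the trivial cases $n=1$ and $m<n$. We argue as in Theorem 4 of Christodoulou and Christoforidis (2024). Let $g\in A_j$. If $|A_j\setminus\{g\}|<|A_i|$, then agent $i$ prefers $A_i$ because $v_i$ is leveled. Otherwise $|A_i|=k$ and $|A_j|=k+1$. Then $r>0$, so no redivision took place, and $A_j\setminus\{g\}$ was an available $k$-set when $i$ picked. Thus $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. $\blacksquare$

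**Corollary 2.** *If $m\ne2n$, then the picking rule is truthful, EFX and $2/3$-MMS for submodular leveled valuations.*

*Proof.* An agent's report does not affect which sets she may choose from, and a true report gives her a best one. The rule is therefore truthful. It is EFX by the argument of Corollary 1.

By the proof of Theorem 1, the MMS guarantee remains to be checked only for $r=0$ and $k\ge3$. Let $B$ be a bundle of the MMS partition of agent $i$, so $|B|=k$, and let $x,y,z\in B$ be distinct. Two applications of submodularity give
$$
\begin{aligned}
v_i(B\setminus\{x\})+v_i(B\setminus\{y\})+v_i(B\setminus\{z\})
&\ge v_i(B)+v_i(B\setminus\{x,y\})+v_i(B\setminus\{z\})\\
&\ge 2v_i(B)\;\ge\;2\mu_i .
\end{aligned}
$$
So agent $i$ accepts some $(k-1)$-set. Since $v_i$ is leveled, she accepts every $k$-set. $\blacksquare$

The next example shows that the redivision can be necessary when $m=2n$.

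**Example 1.** Let $n=2$, $M=\{1,2,3,4\}$ and $0<\epsilon<1/2$. Agent 1 is additive, with item values $3,3,2,2$. Agent 2 has
$$v_2(S)=\min\{2,c(S)\}+\epsilon|S|,$$
where $c(S)$ counts how many of the sets $\{1\},\{2\},\{3,4\}$ meet $S$. This is a truncated coverage function plus an additive one, so it is submodular. Both valuations are leveled. The partition $(\{1,3\},\{2,4\})$ gives $\mu_2=2+2\epsilon$. The picking rule leaves agent 2 with $\{3,4\}$, which is worth $1+2\epsilon<\frac23\mu_2$.

## 5 Conclusion and Discussion

We derived the $2/3$-MMS guarantee for submodular leveled valuations from a single fact: two $k$-sets rejected by an agent cannot share one of her anchors. The argument also locates the difficulty of the problem, since picking in turn already suffices unless $m=2n$. Our redivision step uses the valuations of both agents involved, and we make no claim that it is truthful. We leave open the best MMS guarantee of a truthful mechanism for this class when $m=2n$.
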